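\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathcal{P}}
\newcommand\QQ{\mathcal{Q}}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\SetKwFunction{FMinimizer}{ComputeMinimizer}
\SetKwProg{Fn}{Function}{:}{}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}

\title{A short verification of L\"ohne's solution method for polyhedral convex set optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We give a short proof that L\"ohne's method for polyhedral convex set optimization is correct and finite. It uses only textbook facts on polyhedra, and no existence theorem. Counting faces instead of normal vectors shows that a rule for breaking ties is all the basic loop needs in order to handle every objective mapping and every ordering cone. The standard form and the additional phase for cones with empty interior become unnecessary.
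\end{abstract}

\section{Introduction}

A basic theorem of linear programming can be proved by running the simplex method: the method stops, and it stops either at an optimal solution or at a ray which shows that there is none. Polyhedral convex set optimization extends linear and vector linear programming to objectives whose values are sets. We show that this larger class can be treated in the same way.

Let $F:\R^n\rightrightarrows\R^q$ be \emph{polyhedral convex}, which means that $\gr F=\{(x,y)\mid y\in F(x)\}$ is a convex polyhedron, and let $C\subseteq\R^q$ be a nonempty polyhedral convex cone. With $F_C(x)=F(x)+C$, we consider
\begin{equation}\label{eq:p}\tag{P}
 \min F_C(x)\quad\text{s.t.}\quad x\in\R^n,
\end{equation}
where larger sets are better. Accordingly, $x$ is a \emph{minimizer} of a set-valued mapping $H$ if $H(x)$ is nonempty and is not a proper subset of another value of $H$. The set $\PP=\bigcup_x F_C(x)$ is the \emph{upper image}, and \eqref{eq:p} is \emph{feasible} if $\PP\neq\emptyset$.

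We write $0^+P=\{z\mid P+z\subseteq P\}$ for the recession cone of a nonempty polyhedron $P$. For a feasible problem, the \emph{recession mapping} $G$ is given by $\gr G=0^+\gr F$, and we put $G_C(x)=G(x)+C$. A \emph{solution} of \eqref{eq:p} consists of a nonempty finite set $\bar S$ of minimizers of $F_C$ and a finite set $\hat S$ of nonzero minimizers of $G_C$ such that
\begin{equation}\label{eq:inf}
 \PP\subseteq C+\conv\bigcup_{x\in\bar S}F(x)+\cone\bigcup_{x\in\hat S}G(x).
\end{equation}
Here $\cone$ denotes the set of nonnegative linear combinations, so $\cone\emptyset=\{0\}$. The definition is taken from \cite{exsol}, where it is attributed to Hamel and Heyde. For its background see \cite{survey,HeyLoe,HeydeLoe}.

The main result of L\"ohne \cite[Theorem 5.6]{method} is that a certain algorithm, after finitely many steps, either computes a solution of \eqref{eq:p} or correctly reports that none exists. It is stated for cones $C$ with nonempty interior and $G(0)=C$. Its proof starts from the existence theorem of \cite{exsol}, which rests on an auxiliary linear program and duality. That theorem is then linked to the algorithm through homogeneous linear programs, polar cones and the natural ordering cone of \cite{natcon}. The two assumptions are addressed afterwards, by a standard form and by a further algorithm that enlarges affine hulls \cite[Sections 6 and 7]{method}.

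We obtain this theorem, together with a version free of both assumptions, from two observations. First, the steps that strictly improve their objective single out different faces of one polyhedron, so there are finitely many of them in any dimension. This is motivated in Section~\ref{sec:mot} and proved in Section~\ref{sec:min}. Secondly, if the algorithm meets an unbounded linear program, then a ray of this very program enlarges every nonempty value of $F_C$ and of $G_C$. This completes the proof in Section~\ref{sec:sol}. None of the intermediate results listed above is needed, and the existence theorem comes out as a corollary. Section~\ref{sec:empty} comments on the treatment of cones with empty interior in \cite{method}.

Several ingredients come from earlier work. The algorithms are those of \cite{method}, and they go back to L\"ohne and Schrage \cite{LoeSch} for bounded problems. From these two papers we keep the argument for minimality and the count of facet normals. The comparison behind our tie rule also occurs in \cite{LoeSch}, where finiteness is derived from irredundant representations of full-dimensional values. The translation at the end of the proof of Proposition~\ref{prop:ray} is adapted from one implication of \cite[Proposition 3.2]{exsol}. The closest relative of our finiteness argument is \cite[Theorem 5.2]{design}. It concerns a different algorithm, assumes that minimizers exist, and counts the minimal faces of the union of all values containing a given finite set, with a bound from Fourier--Motzkin elimination. Finally, a single linear program yields a minimizer if $\gr F_C$ is given by inequalities without auxiliary variables \cite{exsol}. The purpose of \cite{method} is to avoid computing such a representation, and we do not compute one either.

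\section{A motivating example}\label{sec:mot}

The basic loop of \cite{method} picks an outer normal $w$ of the current value that has not been tried yet. It maximizes $w^Ty$ over all values containing the current one, and it moves to a new value if the optimal point $y^*$ lies outside the current one. For full-dimensional values, only finitely many unit facet normals can ever occur. In lower dimension the normals are not unique.

Take $C=\{0\}$ and $F(x)=[0,x]\times\{0\}\times\{0\}$ for $x\in[0,1]$, with empty values elsewhere. Let the current point satisfy $0<\bar x<1$. The segment $F(\bar x)$ is described by inequalities with the normals $\pm(1,0,0)$ and any three unit vectors that generate the plane $\{0\}\times\R^2$ as a cone. For $w$ in this plane, the objective vanishes on all values. So the loop may move to $x^*=(1+\bar x)/2$ with $y^*=(x^*,0,0)$. If a fresh triple of normals is used after each move, it never stops.

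These infinitely many normals all expose the same face, namely the whole segment, and none of the moves improves the objective. This suggests staying at the current point in case of a tie, and counting faces.

\section{Computing minimizers}\label{sec:min}

We use the following standard facts, see \cite[Chapters 7 and 8]{Schrijver}. In them, $P=\{z\mid Mz\le c\}$ is a nonempty polyhedron given by $m$ inequalities.
\begin{enumerate}[(F1)]
\item The polyhedra are exactly the sets $\conv V+\cone D$ with finite $V$ and $D$. In each such representation of $P$ one has $\cone D=0^+P=\{z\mid Mz\le0\}$. In particular, a linear function that has no maximum on $P$ is positive at some element of $0^+P$.
\item Each \emph{face} of $P$, that is, each nonempty set of maximizers of a linear function over $P$, arises by turning some of the inequalities into equations. So $P$ has at most $2^m$ faces. If $P$ has nonempty interior, then it is described by its facet inequalities, and their normals are positive multiples of rows of $M$.
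\end{enumerate}

Let \eqref{eq:p} be feasible, and write $\gr F=T+\gr G$ with a polytope $T$. Adding $\{0\}\times C$ gives $\gr F_C=T+\gr G_C$. Apply (F1) to this equation and to its projection onto $\R^q$. We see that $\PP$ is a polyhedron with recession cone $\QQ=\bigcup_xG_C(x)$, and that
\begin{equation}\label{eq:rep}
 F_C(x)=\{y\mid Ax+By\le b\},\qquad G_C(x)=\{y\mid Ax+By\le 0\},
\end{equation}
where $Ax+By\le b$ is a description of $\gr F_C$ with the least number $m$ of inequalities. Thus all nonempty values of $F_C$ and of $G_C$ have the recession cone
\[
 R=\{y\mid By\le0\}=G(0)+C.
\]

Let $H$ be one of $F_C$ and $G_C$, and let $h\in\{b,0\}$ be its right-hand side in \eqref{eq:rep}. For $w\in\R^q$ and $H(\bar x)\neq\emptyset$, consider
\begin{equation}\label{eq:lp}\tag{LP$(H,w,\bar x)$}
 \max_{x,y}\ w^Ty\quad\text{s.t.}\quad y\in H(x),\quad H(\bar x)\subseteq H(x).
\end{equation}
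This is a feasible linear program. Indeed, if $H(\bar x)=\conv U+R$ with $U$ finite, the constraints read
\begin{equation}\label{eq:constr}
 Ax+By\le h,\qquad Ax+Bu\le h\quad(u\in U).
\end{equation}

A \emph{system of outer normals} of a nonempty polyhedron $Y$ is any finite set $N$ such that $Y=\{y\mid w^Ty\le\gamma_w\text{ for all }w\in N\}$ for suitable $\gamma_w\in\R$. Redundant inequalities are allowed.

\begin{algorithm}[ht]
\DontPrintSemicolon
\Fn{\FMinimizer{$H$, $\bar y$}}{
 pick $\bar x$ with $\bar y\in H(\bar x)$\;
 $N\leftarrow$ a system of outer normals of $H(\bar x)$; \ $W\leftarrow\emptyset$\;
 \While{$N\not\subseteq W$}{
  pick $w\in N\setminus W$ and add it to $W$\;
  \lIf{\eqref{eq:lp} has no optimal solution}{\KwRet $\emptyset$}
  $(x^*,y^*)\leftarrow$ an optimal solution of \eqref{eq:lp}\;
  \If{$y^*\notin H(\bar x)$}{
   $\bar x\leftarrow x^*$; \ $N\leftarrow$ a system of outer normals of $H(x^*)$\label{line:update}\;
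  }
 }
 \KwRet $\{\bar x\}$\;
}
\caption{Search for a minimizer of $H$ whose value contains $\bar y$.}
\label{alg:min}
\end{algorithm}

An execution of line~\ref{line:update} of Algorithm~\ref{alg:min} is called an \emph{update}. We run the algorithm under one of two rules.
\begin{description}
\item[Tie rule.] If there is an optimal solution with $y^*\in H(\bar x)$, such a solution is taken. The cone $C$ and the systems $N$ are arbitrary.
\item[Facet rule.] The cone $C$ has nonempty interior, and $N$ always consists of the unit outer facet normals. The optimal solutions are arbitrary.
\end{description}
The tie rule alone solves all problems. The facet rule gives Algorithm~1 of \cite{method}, and we include it to cover that algorithm as well. (We test $N\subseteq W$ at the top of the loop instead of the bottom. This matters only for the value $\R^q$, which has no facets.)

\begin{rem}
The data $A$, $B$, $b$ occur only in the proofs. If $\gr F$ and $C$ are given by linear systems, then $y\in H(x)$ is a linear system with auxiliary variables. As in \cite{method}, one only has to solve linear programs and to compute inequalities and generators of polyhedra in $\R^q$, see \cite{calculus}. The tie rule needs no further linear program: if some $u\in U$ attains the optimal value, take $(\bar x,u)$.
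\end{rem}

\begin{prop}\label{prop:min}
Let $\bar y$ belong to some value of $H$. Under either rule, Algorithm~\ref{alg:min} terminates. If it returns $\{\bar x\}$, then $\bar x$ is a minimizer of $H$ and $\bar y\in H(\bar x)$. There are at most $2^m$ updates under the tie rule, and at most $m$ iterations under the facet rule.
\end{prop}

\begin{proof}
Let $Y_0$ be the initial value $H(\bar x)$. For a completed iteration $k$, let $w_k$, $y_k$ and $Y_k$ be $w$, $y^*$ and $H(\bar x)$ at its end. Then $\bar y\in Y_0\subseteq Y_1\subseteq\cdots$ and $y_k\in Y_k$. If $H(x)\supseteq Y_k$ and $y\in H(x)$, then $(x,y)$ was feasible in iteration $k$. Therefore
\begin{equation}\label{eq:key}
 y_k\text{ maximizes }w_k^Ty\text{ over every value of $H$ that contains }Y_k.
\end{equation}

Suppose that $\{\bar x\}$ is returned, and let $y\in H(x)\supseteq H(\bar x)$. Each $w$ in the final system $N$ is some $w_k$. From \eqref{eq:key} and $y_k\in H(\bar x)$ we get $w^Ty\le w^Ty_k\le\gamma_w$. So $y\in H(\bar x)$, and $\bar x$ is a minimizer.

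Assume the tie rule and fix a completed iteration $j$. For $k\le j$, let $E_k$ be the face of $Y_j$ on which $w_k^Ty$ is maximal. It contains $y_k$ by \eqref{eq:key}. If $E_k=E_l$ with $k<l\le j$, then $w_l^Ty_k=w_l^Ty_l$. As $y_k\in Y_{l-1}$, the pair $(\bar x,y_k)$ was then optimal in iteration $l$, so this iteration made no update. Hence different updates have different faces of $Y_j$. By (F2) there are at most $2^m$ updates up to iteration $j$, whatever $j$ is. An iteration without an update shrinks the finite set $N\setminus W$, so the loop ends.

Under the facet rule, all nonempty values of $H$ have nonempty interior. By (F2), each $w$ is a normalized row of $B$, and no $w$ is picked twice.
\end{proof}

\section{Solution method for arbitrary problems}\label{sec:sol}

It remains to explain the output $\emptyset$. We show that it depends neither on $\bar y$ nor on which of the two mappings is used.

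\begin{prop}\label{prop:ray}
Let \eqref{eq:p} be feasible. If some call of Algorithm~\ref{alg:min} returns $\emptyset$, then neither $F_C$ nor $G_C$ has a minimizer.
\end{prop}

\begin{proof}
The last program \eqref{eq:lp} of this call is feasible and has no optimal solution. By (F1), the polyhedron \eqref{eq:constr} has a recession direction $(d,e)$ with $w^Te>0$. Since $w^Ty$ is bounded above on $H(\bar x)$, the vector $e$ is not in $0^+H(\bar x)=R$. Thus
\begin{equation}\label{eq:ray}
 Ad\le0,\qquad Ad+Be\le0,\qquad e\notin R.
\end{equation}
Now let $H'\in\{F_C,G_C\}$, and let $Y=H'(x)$ be any nonempty value. By \eqref{eq:rep} and \eqref{eq:ray}, the value $H'(x+d)$ contains both $Y$ and $Y+e$. But $Y+e\not\subseteq Y$, because $e\notin R=0^+Y$. So $x$ is not a minimizer of $H'$.
\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
\Input{polyhedral convex mapping $F$, polyhedral convex cone $C$}
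\Output{a solution of \eqref{eq:p}, or $(\emptyset,\emptyset)$ if none exists}
\lIf{$\PP=\emptyset$ or \FMinimizer{$G_C$, $0$} $=\emptyset$}{\KwRet $(\emptyset,\emptyset)$}
compute finite sets $V$, $D$ with $\PP=\conv V+\cone D$\;
$\bar S\leftarrow\bigcup_{y\in V}$ \FMinimizer{$F_C$, $y$}\;
$\hat S\leftarrow\bigcup_{y\in D\setminus R}$ \FMinimizer{$G_C$, $y$}\;
\KwRet $(\bar S,\hat S)$\;
\caption{Solution method for \eqref{eq:p}, where $R=G(0)+C$.}
\label{alg:sol}
\end{algorithm}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $F:\R^n\rightrightarrows\R^q$ be any polyhedral convex mapping and let $C\subseteq\R^q$ be any nonempty polyhedral convex cone. With the tie rule, Algorithm~\ref{alg:sol} is finite and correct. If $C$ has nonempty interior, the same holds with the facet rule.
\end{thm}

\begin{proof}
If $\PP=\emptyset$, there is no solution. Let $\PP\neq\emptyset$. Since $V\subseteq\PP$ and $D\cup\{0\}\subseteq0^+\PP=\QQ$, Proposition~\ref{prop:min} applies to each of the finitely many calls. So the algorithm is finite.

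If the first call returns $\emptyset$, then $F_C$ has no minimizer by Proposition~\ref{prop:ray}, and there is no solution. Otherwise $G_C$ has a minimizer, and by the same proposition no call returns $\emptyset$. Then $\bar S$ is a nonempty set of minimizers of $F_C$ whose values cover $V$, and $\hat S$ is a set of minimizers of $G_C$ whose values cover $D\setminus R$. Each of the latter values contains a point outside $R=G_C(0)$, so $0\notin\hat S$. Finally,
\begin{align*}
 \PP&\subseteq\conv V+R+\cone(D\setminus R)\\
 &\subseteq\Bigl(C+\conv\bigcup_{x\in\bar S}F(x)\Bigr)+\bigl(G(0)+C\bigr)+\Bigl(C+\cone\bigcup_{x\in\hat S}G(x)\Bigr).
\end{align*}
This is \eqref{eq:inf}, because $C+C=C$ and, by the definition of $G$, $F(x)+G(0)=F(x)$.
\end{proof}

If $G(0)=C$, then $R=C$, and Algorithm~\ref{alg:sol} with the facet rule is Algorithm~3 of \cite{method}. So Theorem~\ref{thm:main} contains \cite[Theorem 5.6]{method}, and Proposition~\ref{prop:min} retains the iteration bound of \cite[Proposition 3.2]{method}. The existence criteria from which that theorem was derived, \cite[Theorem 3.3]{exsol} and \cite[Theorem 5.3]{method}, now follow as by-products.

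\begin{cor}
For a feasible problem \eqref{eq:p}, the following are equivalent.
\begin{enumerate}[(i)]
\item A solution exists.
\item The origin is a minimizer of $G_C$.
\item The natural ordering cone $\{e\mid\exists d:\ \{0,e\}\subseteq G_C(d)\}$ of $F_C$ is contained in $R$.
\item The program \textup{(LP$(F_C,w,\bar x)$)} has an optimal solution whenever $F_C(\bar x)$ is nonempty and $w^Ty$ is bounded above on it.
\end{enumerate}
\end{cor}

\begin{proof}
By \eqref{eq:rep}, each of (ii) and (iii) says that no pair $(d,e)$ satisfies \eqref{eq:ray}. The proof of Proposition~\ref{prop:ray} produces such a pair if (iv) fails, and it shows that such a pair excludes (i). If (iv) holds, Algorithm~\ref{alg:min} with the tie rule finds a minimizer of $F_C$. Then no call returns $\emptyset$, and Algorithm~\ref{alg:sol} gives (i).
\end{proof}

\section{Ordering cones with empty interior}\label{sec:empty}

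Theorem~\ref{thm:main} covers these cones by the tie rule. It makes no claim about Algorithm~4 of \cite{method}, which was designed for them. That algorithm first makes the dimension of $F_C(\bar x)$ as large as possible, and then continues with the mapping $x\mapsto F(x)+(\aff F_C(\bar x))^\perp$ in place of $F$. Read literally, this replacement can lose the point $\bar y$.

\begin{ex}
Let $C=\{0\}$ and $F(x)=[0,1+x]\times\{x\}$ for $x\in[0,1]$, with empty values elsewhere. The upper image is the trapezoid with vertices $(0,0)$, $(1,0)$, $(0,1)$, $(2,1)$. For every $\bar x\in[0,1]$, the replaced mapping is $x\mapsto[0,1+x]\times\R$ on $[0,1]$, and its only minimizer is $1$. This leads to $\bar S=\{1\}$ and $\hat S=\emptyset$, which violates \eqref{eq:inf}.

The values of $F$ itself are pairwise disjoint, so Algorithm~\ref{alg:min} makes no update. With the four vertices as $V$, Algorithm~\ref{alg:sol} returns the solution $(\{0,1\},\emptyset)$.
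\end{ex}

Presumably the original mapping was meant to remain in the constraints of the linear programs. The issue does not affect \cite[Theorem 5.6]{method}, and it does not arise with the tie rule, which never changes the mapping.

\section{Conclusions}

The solution method for polyhedral convex set optimization problems can be verified from property \eqref{eq:key}, which gives minimality and the count of faces, and the ray \eqref{eq:ray}, which settles existence. With the tie rule, one loop handles all problems and accepts arbitrary inequality descriptions of the values. The price of this freedom in our analysis is the bound $2^m$ on the number of updates, compared with $m$ iterations under the facet rule. In a call that returns a minimizer, the proof also bounds the number of updates by the number of faces of the returned value.

\begin{thebibliography}{99}
\bibitem{calculus} D.~Ciripoi, A.~L\"ohne, and B.~Wei{\ss}ing. Calculus of convex polyhedra and polyhedral convex functions by utilizing a multiple objective linear programming solver. arXiv:1801.10584, 2018.

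\bibitem{survey} A.~H. Hamel, F.~Heyde, A.~L\"ohne, B.~Rudloff, and C.~Schrage. Set optimization---a rather short introduction. In \emph{Set optimization and applications---the state of the art}, volume 151 of \emph{Springer Proc. Math. Stat.}, pages 65--141. Springer, Heidelberg, 2015.

\bibitem{HeyLoe} N.~Hey and A.~L\"ohne. On unbounded polyhedral convex set optimization problems. arXiv:2111.02173, 2021.

\bibitem{HeydeLoe} F.~Heyde and A.~L\"ohne. Solution concepts in vector optimization: a fresh look at an old story. \emph{Optimization}, 60(12):1421--1440, 2011.

\bibitem{exsol} A.~L\"ohne. Existence of solutions for polyhedral convex set optimization problems. arXiv:2304.09298, 2023.

\bibitem{natcon} A.~L\"ohne. The natural ordering cone of a polyhedral convex set-valued objective mapping. arXiv:2305.15575, 2023.

\bibitem{method} A.~L\"ohne. A solution method for arbitrary polyhedral convex set optimization problems. arXiv:2310.06602, 2023. All references are to the version of September 2024.

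\bibitem{design} A.~L\"ohne. A decision-making method in polyhedral convex set optimization. arXiv:2409.17998, 2024.

\bibitem{LoeSch} A.~L\"ohne and C.~Schrage. An algorithm to solve polyhedral convex set optimization problems. \emph{Optimization}, 62(1):131--141, 2013. Updated version: arXiv:1210.0729.

\bibitem{Schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, Chichester, 1986.
\end{thebibliography}

\end{document}
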